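# Resilient decentralized optimization with non-unique minimizers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $N$ networked agents runs its own solver on a copy of one optimization problem in $\mathbb R^d$, and at most $k$ copies are corrupted by data injection. A consensus layer that reads the local iterates must bring every agent to a true minimizer. For a unique minimizer, median consensus does so when $N>2k$. We ask what happens when the minimizers form a convex set of dimension $m<d$, so that unattacked agents may legitimately disagree. One attacked agent can then capture the median. We show that the task is solvable if and only if $N>(m+2)k$, regardless of $d$. The threshold is attained by a *consensus+innovations* algorithm with $k+1$ parallel channels, over any i.i.d. undirected network that is connected on average, without knowledge of $m$ or $N$. We give almost sure rates, and a finite-time bound that is polynomial in $N$, free of $d$, and uniform over attacks.**

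***Index Terms*—resilience, decentralized optimization, data injection, Tverberg partitions**

## I. Introduction

When many agents train on the same data, the network holds enough redundancy to repair a few corrupted copies. Yu, Chen and Kar [1] exploit this with a modular design. Every agent runs a solver of its choice, and a separate recursion with signed innovations tracks the coordinate-wise median of the local iterates. Their guarantee rests on uniqueness of the minimizer, which gives all unattacked agents the same limit.

This paper drops uniqueness. Regression with dependent features and degenerate linear programs can have many minimizers, and the one an agent finds depends on its solver and starting point. There is then no repeated value to vote for. In Section V, a single attacked agent moves the median of an arbitrarily large network to its own false minimizer.

We make three contributions. First, the design of [1] can tolerate $k$ attacked agents exactly when $N>(m+2)k$, where $m$ is the dimension of the solution set. Second, and mainly, we attain this threshold by a local recursion in which an agent stores $O(kd)$ numbers and needs no identifier. Third, we bound its error in finite time, with no exponential dependence on any parameter.

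The closest work outside [1] is vector consensus with output in the convex hull of the correct inputs [2]–[4]. It requires $N>(d+1)k$, and several relaxations do not lower this bound [5]. Those papers allow faulty agents to violate the protocol, which we do not, but the bound $(d+1)k$ already arises from false inputs alone. Their algorithms have an agent collect more than $(d+1)k$ vectors and compute a deep point, such as a Tverberg point or a centerpoint. The polynomial-time centerpoint method of [6] is centralized and has depth of order $N/d$. Robust subspace recovery [7] does use the intrinsic dimension, but it needs well-spread inliers and returns a subspace, not a point of a convex set. The methods of [8], [9] evaluate gradients at the network's estimates, and so are outside the modular design (Remark 2).

Our construction has classical ingredients. Tverberg's theorem [10], applied to unattacked minimizers, already shows that a safe point exists when $N>(m+2)k$. The difficulty is to reach one by local updates from inexact inputs. We use Sarkaria's tensor lifting [11] and a quadratic descent in the spirit of Bárány and Onn [12] and Roudneff [13]. Those arguments free a point by a global Carathéodory reduction. We replace that step by private random rewards, which leave the descent with no rest point. Perturbed linear costs also appear in the complexity analysis of [14], and our averaging step is dynamic average consensus [15].

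Section II states the problem, and Section III gives the algorithm and theorems. Section IV contains the proofs and Section V two examples.

**Notations.** At time $t$, the undirected communication graph has Laplacian $L_t$, and agent $n\in[N]$ has neighbors $\Omega_n^t$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. The standard basis vectors are $\mathbf e_c$, the all-ones vector is $\mathbf 1$, and $[a]_+=\max\{a,0\}$.

## II. Problem statement

The agents wish to minimize a function $f$ on $\mathbb R^d$. The solver of agent $n$ produces iterates $\mathbf w_n^t$. An attack changes these iterates, but all agents follow the communication protocol.

**Assumption 1.** *The set $S=\arg\min f$ is nonempty, closed and convex, and its affine hull has dimension $m<d$. The unknown set $H$ of unattacked agents satisfies $|H|\ge N-k$ for a known $1\le k<N$.*

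**Assumption 2.** *There is $\delta>0$ such that, almost surely (a.s.), for each $n\in H$ the sequence $\{\mathbf w_n^t\}$ is bounded and $\operatorname{dist}(\mathbf w_n^t,S)=O(t^{-\delta})$.*

**Remark 1.** No sequence is required to converge. Attacked iterates may be unbounded and may depend on the whole past.

**Assumption 3.** *The matrices $L_t$ are i.i.d., and $\lambda=\lambda_2(\mathbb EL_t)>0$.*

A *tracker* is any rule, possibly randomized or centralized, that computes estimates $\mathbf x_n^t$ from the iterates and the graphs. It has no other access to the objectives and does not influence the solvers. It succeeds if $\operatorname{dist}(\mathbf x_n^t,S)\to0$ a.s. for every agent, attacked or not.

**Remark 2.** The restriction to iterates matters. If the local solution sets $S_n$ were available, $N>2k$ would suffice: projecting any $\mathbf x\notin S$ onto $S$ strictly decreases $\sum_n\operatorname{dist}(\mathbf x,S_n)$. Our threshold thus measures the cost of treating the solvers as black boxes.

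## III. Algorithm and main results

The network maintains $r=k+1$ weighted sums of the iterates, called *channels*. Each agent contributes to one channel at a time, so some channel contains no attacked agent. Nobody knows which one. The agents therefore adjust their weights and channels until all channels nearly agree.

The algorithm runs in epochs. An epoch has positive integer parameters $T,J,\ell$, with $J$ dividing $T$ and $J^3\le T$, and steps $s=0,\dots,2T-1$. Put $\alpha=1/(5\ell)$ and $\Pi=I_r-r^{-1}\mathbf 1\mathbf 1^\top$. Fix $\beta>0$ with $\beta\lambda_{\max}(L_t)\le1$ a.s., for instance the reciprocal of twice a degree bound.

At the start of an epoch, agent $n$ takes a snapshot $\mathbf w_n$ of its iterate and sets $\mathbf v_n=(\mathbf w_n,1)\in\mathbb R^{d+1}$. It draws private variables $\zeta_n^0,\dots,\zeta_n^J$, uniform on $[0,1]$. All draws are independent of one another, of the snapshots and of the graphs. The first $T$ steps are divided into $J$ equal *phases*. During phase $j\in[J]$, the agent's *reward* is

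$$b_n^s=1+\zeta_n^0+\frac1J\sum_{j'=1}^{j}\zeta_n^{j'} .$$

It stays constant after the last phase. Thus $b_n^s\in[1,3]$ is nondecreasing in $s$.

Agent $n$ keeps a weight $p_n^s\ge0$, a channel $c_n^s\in[r]$, and a matrix $Y_n^s\in\mathbb R^{(d+1)\times r}$, starting from $p_n^0=0$ and $Y_n^0=0$. If $p_n^s=0$, it chooses $c_n^s$ to minimize $\mathbf v_n^\top Y_n^s\mathbf e_c$ over $c$. Otherwise it keeps its channel. It then updates

$$g_n^s=b_n^s-\mathbf v_n^\top Y_n^s\Pi\mathbf e_{c_n^s},\qquad p_n^{s+1}=\Big[p_n^s+\frac{\alpha g_n^s}{\|\mathbf v_n\|^2}\Big]_+, \tag{1}$$

$$Y_n^{s+1}=Y_n^s-\beta\sum_{n'\in\Omega_n^t}(Y_n^s-Y_{n'}^s)+(p_n^{s+1}-p_n^s)\,\mathbf v_n\mathbf e_{c_n^s}^\top , \tag{2}$$

where $t$ is the current time. The output of the epoch is

$$\mathbf x_n=\mathbf z_n/\nu_n,\qquad\text{where }(\mathbf z_n,\nu_n)=\sum_{s=1}^{2T}Y_n^s\mathbf 1\in\mathbb R^d\times\mathbb R, \tag{3}$$

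with $\mathbf x_n=\mathbf w_n$ if $\nu_n=0$.

Epoch $i\ge1$ starts at time $2^{i+1}$. It uses $T=2^i$, $\ell=i^2$, and any admissible $J$. The estimate $\mathbf x_n^t$ is the output of the last completed epoch.

**Theorem 1.** *Let Assumptions 1–3 hold and $N>(m+2)k$. Almost surely, there are points $\mathbf y^t\in S$ such that*

$$\max_n\|\mathbf x_n^t-\mathbf y^t\|=O\big(t^{-\min\{\delta,1/2\}}\log^3t\big). \tag{4}$$

*If in addition, as in [1], the iterates of every agent converge a.s. to some limit at rate $O(t^{-\delta})$, then*

$$\max_n\|\mathbf x_n^t-\mathbf y^t\|=O\big(t^{-\delta}+t^{-1}\log^6t\big). \tag{5}$$

**Theorem 2.** *Let $0\le m<d$ and $k<N\le(m+2)k$. Every tracker fails on some instance satisfying Assumptions 1–3. This holds even for least squares problems solved by gradient descent on a complete graph, with only the responses attacked.*

Our proof of Theorem 1 uses a union bound over all channel assignments. The next result shows that the algorithm does not need the time to enumerate them. For the snapshots of an epoch, define

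$$B=\max_{n\in H}\|\mathbf v_n\|,\qquad \epsilon=\max_{n\in H}\operatorname{dist}(\mathbf w_n,S).$$

**Theorem 3.** *Let Assumptions 1 and 3 hold and $N>(m+2)k$. Run one epoch on any fixed snapshots, and suppose that*

$$\Lambda:=3000\,N\sqrt{k+1}\,\big(B\sqrt{\ell/J}+J\epsilon\big)\le1 .$$

*With probability at least $1-e^{-J/8}-8NTe^{-\beta\lambda\ell}$, all outputs are within $B\Lambda$ of one point of $\operatorname{conv}\{\mathbf w_n:n\in H\}$. That point is within $\epsilon$ of $S$.*

**Remark 3.** For $\delta=1/2$ and $J\asymp T^{1/3}$, Theorem 3 gives an error of order $B^2N\sqrt k\,t^{-1/6}\log t$, whatever $d$ and the attack. For $m=0$ and $N>2k$, (5) implies every rate proved in [1], since those exponents are below $\min\{\delta,1\}$. The cost is knowledge of $k$ and messages of $(k+1)(d+1)$ numbers. The agents agree asymptotically, but their common minimizer $\mathbf y^t$ may change between epochs.

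## IV. Proofs of the theorems

The mechanism is easiest to see with exact consensus and $\epsilon=0$. An agent of weight zero always finds a channel with $g_n\ge1$. At a rest point, therefore, all weights are positive and all $g_n$ vanish. A dimension count shows that this confines the rewards to finitely many hyperplanes, which random rewards avoid. The total weight then grows without bound, while the disagreement between channels grows at most like its square root.

We now make this quantitative. Throughout Lemmas 1–6, we fix one epoch and assume $N>(m+2)k$. Define

$$\bar Y^s=\frac1N\sum_nY_n^s,\qquad R^s=\bar Y^s\Pi,\qquad h_s^2=\sum_n\|Y_n^s-\bar Y^s\|^2 .$$

Here $R^s$ measures disagreement between channels, and $h_s$ disagreement between agents. With $u_n^s=p_n^{s+1}-p_n^s$, also define

$$q_s=\alpha^{-2}\sum_n(u_n^s)^2\|\mathbf v_n\|^2,\quad Q_s=\sum_{s'<s}q_{s'},\quad P_s=\sum_np_n^s,\quad \bar P=\frac1T\sum_{s=1}^{2T}P_s .$$

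Note that $\bar P>0$ because $P_1>0$. The consensus terms in (2) sum to zero, and an agent changes channel only at weight zero. By induction,

$$\bar Y^s=\frac1N\sum_np_n^s\,\mathbf v_n\mathbf e_{c_n^s}^\top . \tag{6}$$

We first control the consensus error.

**Lemma 1.** *There is an event $\mathcal E$, determined by the graphs and of probability at least $1-8NTe^{-\beta\lambda\ell}$, on which for all $s\le2T$,*

$$\sum_{s'\le s}h_{s'}^2\le\tfrac4{25}Q_s,\qquad h_s^2\le\tfrac4{15}\alpha Q_s .$$

*Proof.* The matrix $W_t=I_N-\beta L_t$ preserves $\mathbf 1^\perp$ and satisfies $0\preceq W_t\preceq I_N$. For $\mathbf x\perp\mathbf 1$,

$$\mathbb E\|W_t\mathbf x\|^2\le\mathbf x^\top(\mathbb EW_t)\mathbf x\le(1-\beta\lambda)\|\mathbf x\|^2 .$$

Iterate this on an orthonormal basis of $\mathbf 1^\perp$ and apply Markov's inequality. A product of $\ell$ consecutive matrices then has operator norm above $1/2$ on $\mathbf 1^\perp$ with probability at most $4Ne^{-\beta\lambda\ell}$. Let $\mathcal E$ be the event that this happens for none of the at most $2T$ such products in the epoch.

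The stacked innovations in (2) have norm $\alpha\sqrt{q_s}$. Unrolling (2) on $\mathcal E$ gives

$$h_s\le\alpha\sum_{s'<s}\kappa_{s-1-s'}\sqrt{q_{s'}},\qquad\kappa_j=2^{-\lfloor j/\ell\rfloor}.$$

We have $\sum_{j\ge0}\kappa_j=2\ell$, $\sum_{j\ge0}\kappa_j^2=4\ell/3$ and $\alpha\ell=1/5$. Young's convolution inequality gives the first claim, and Cauchy–Schwarz gives the second. □

The next lemma shows that both disagreement and movement force a large total weight.

**Lemma 2.** *On $\mathcal E$, for all $s\le2T$,*

$$N\|R^s\|^2+\alpha Q_s\le6P_s,\qquad h_s^2\le2P_s,\qquad Q_s\le36Ns .$$

*Proof.* Let $F_s=\frac N2\|R^s\|^2-\sum_nb_n^sp_n^s$ and $\bar g_n^s=b_n^s-\mathbf v_n^\top R^s\mathbf e_{c_n^s}$. From (1), whether or not the update is truncated,

$$u_n^sg_n^s\ge\frac{(u_n^s)^2\|\mathbf v_n\|^2}{\alpha},\qquad|g_n^s-\bar g_n^s|\le\|\mathbf v_n\|\,\|Y_n^s-\bar Y^s\| . \tag{7}$$

By (2), $R^{s+1}-R^s=N^{-1}\sum_nu_n^s\mathbf v_n(\Pi\mathbf e_{c_n^s})^\top$, whose squared norm is at most $\alpha^2q_s/N$. Expand the square, using $R^s\Pi=R^s$ and $b_n^{s+1}\ge b_n^s$:

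$$F_{s+1}-F_s\le-\sum_nu_n^s\bar g_n^s+\frac{\alpha^2}2q_s\le-\alpha q_s+\alpha h_s\sqrt{q_s}+\frac{\alpha^2}2q_s .$$

Sum from $F_0=0$. Cauchy–Schwarz, Lemma 1 and $\alpha\le1/5$ give

$$F_s\le-\big(1-\tfrac25-\tfrac1{10}\big)\alpha Q_s=-\tfrac12\alpha Q_s .$$

Since $b_n^s\le3$, the first claim follows. With Lemma 1 it yields the second. For the third, $\|\mathbf v_n\|\ge1$ gives

$$\alpha Q_s\le6P_s\le6\sum_{s'<s}\sum_n|u_n^{s'}|\le6\alpha\sqrt{NsQ_s}.\qquad\square$$

We now use the dimension of $S$. For $n\in H$, let $\tilde{\mathbf w}_n$ be the projection of $\mathbf w_n$ onto $S$, and put $\tilde{\mathbf v}_n=(\tilde{\mathbf w}_n,1)$. For any assignment $c\in[r]^H$, the matrices $\tilde{\mathbf v}_n(\Pi\mathbf e_{c_n})^\top$ lie in

$$\operatorname{span}(S\times\{1\})\otimes\operatorname{range}\Pi .$$

This space has dimension $(m+1)k<N-k\le|H|$. We can therefore fix a unit vector $\xi^c\in\mathbb R^H$ with

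$$\sum_{n\in H}\xi_n^c\,\tilde{\mathbf v}_n(\Pi\mathbf e_{c_n})^\top=0 . \tag{8}$$

Write $c^s=(c_n^s)_{n\in H}$, $\mathbf b^s=(b_n^s)_{n\in H}$ and $\sigma_s=|\langle\xi^{c^s},\mathbf b^s\rangle|$. Call step $s$ *regular* if $p_n^{s+1}>0$ for all $n\in H$. For a regular step, $c^{s+1}=c^s$. Put

$$\omega_s=3B^2(q_s+q_{s+1}+h_s^2),\qquad s<T.$$

**Lemma 3.** *On $\mathcal E$, we have $\sum_{s<T}\omega_s\le210B^2\ell\bar P$. Each irregular step $s<T$ has $\omega_s\ge1$, and each regular one has*

$$\sigma_s^2\le\omega_s+18\epsilon^2P_s . \tag{9}$$

*Proof.* By Lemma 1, $\sum_{s<T}\omega_s\le7B^2Q_{T+1}$. By Lemma 2, $\alpha Q_{T+1}\le6P_s$ for each of the $T$ indices $T<s\le2T$. Hence $Q_{T+1}\le30\ell\bar P$, which proves the first claim.

If $s$ is irregular, some $n\in H$ chooses its channel afresh at step $s+1$. The numbers $\mathbf v_n^\top Y_n^{s+1}\Pi\mathbf e_c$ sum to zero over $c$, and the agent picks the smallest. So $g_n^{s+1}\ge1$, and $q_{s+1}\ge B^{-2}$.

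If $s$ is regular, no update in $H$ is truncated, so $\sum_{n\in H}(g_n^s)^2\le B^2q_s$. With $\xi=\xi^{c^s}$, (8) gives

$$\langle\xi,\mathbf b^s\rangle=\sum_{n\in H}\xi_n\bar g_n^s+\sum_{n\in H}\xi_n(\mathbf v_n-\tilde{\mathbf v}_n)^\top R^s\mathbf e_{c_n^s}.$$

By (7), $\sigma_s\le B\sqrt{q_s}+Bh_s+\epsilon\sqrt N\|R^s\|$. Squaring and applying Lemma 2 proves (9). □

The random rewards keep $\sigma_s$ away from zero. We use Ball's theorem [16]: if $\zeta$ is uniform on a unit cube and $\xi$ is a unit vector, then $\langle\xi,\zeta\rangle$ has density at most $\sqrt2$.

**Lemma 4.** *Condition on the snapshots and on graphs for which $\mathcal E$ holds.*

*(a) For $0<\sigma\le1$, with probability at least $1-6r^N\sigma$,*

$$1/\bar P\le420\,\sigma^{-2}\big(B^2\ell/T+\epsilon^2\big).$$

*(b) With probability at least $1-e^{-J/8}$,*

$$\bar P^{-1/2}\le246\big(B\sqrt{\ell/J}+J\epsilon\big).$$

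*Proof.* (a) Fix $s$. Ball's theorem for $\zeta^0$ and a union bound show that $\min_c|\langle\xi^c,\mathbf b^s\rangle|<\sigma$ has probability at most $3r^N\sigma$. By Markov's inequality, with the stated probability at least half of the steps $s<T$ have $\sigma_s\ge\sigma$. By Lemma 3, each such step, regular or not, satisfies $\sigma^2\le\omega_s+18\epsilon^2P_s$. Summing gives

$$\sigma^2T/2\le(210B^2\ell+18\epsilon^2T)\bar P .$$

(b) Call a phase *good* if $\sigma_s\ge1/(12J)$ at its first step $s$. In phase $j$, the assignment $c^s$ at this step is determined by $\zeta^0,\dots,\zeta^{j-1}$, because the choice of channel does not use the current reward. The vector $\mathbf b^s$ contains the fresh term $\zeta^j/J$. Given the earlier draws, the phase is therefore good with probability at least $1-\sqrt2/6>3/4$. By the Azuma–Hoeffding inequality, at least $J/2$ phases are good with probability at least $1-e^{-J/8}$.

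Every good phase $I$ satisfies

$$1\le144\sum_{s\in I}\Big(\omega_s+\frac{18J^3\epsilon^2}{T}P_s\Big). \tag{10}$$

This is immediate if $I$ contains an irregular step. Otherwise $\sigma_s$ is constant on $I$. In that case, sum (9) over the $T/J$ steps of $I$ and multiply by $144J^3/T\le144$.

Adding (10) over the good phases gives $J/2\le144(210B^2\ell+18J^3\epsilon^2)\bar P$. The claim follows because $288\cdot210<246^2$. □

It remains to turn a large total weight into a small error. Define

$$\Gamma=\frac N{T\bar P}\sum_{s=1}^{2T}\big(r\|R^s\|+\sqrt r\,h_s\big).$$

**Lemma 5.** *On $\mathcal E$, $\Gamma\le6N\sqrt{r/\bar P}$. Whenever $\Gamma\le1/2$, there is $\mathbf y\in\operatorname{conv}\{\mathbf w_n:n\in H\}$ with $\max_n\|\mathbf x_n-\mathbf y\|\le2B\Gamma$.*

*Proof.* By Lemma 2 and $r\le N$, each summand in $\Gamma$ is at most $(\sqrt6+\sqrt2)\sqrt{rP_s}$. Since $\sum_{s=1}^{2T}\sqrt{P_s}\le T\sqrt{2\bar P}$, the first claim follows.

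For each $s$, one of the $k+1$ channels, say $\gamma_s$, contains no attacked agent. By the definition of $\Pi$,

$$\bar Y^s\mathbf 1=r\bar Y^s\mathbf e_{\gamma_s}-rR^s\mathbf e_{\gamma_s}.$$

By (6), $\sum_sr\bar Y^s\mathbf e_{\gamma_s}$ is a nonnegative combination of $\{\mathbf v_n\}_{n\in H}$. It thus equals $\mu(\mathbf y,1)$ for some $\mu\ge0$ and some $\mathbf y$ in the stated hull. Hence, for every agent $n$,

$$\|(\mathbf z_n,\nu_n)-\mu(\mathbf y,1)\|\le\Gamma T\bar P/N .$$

The linear map $(\mathbf z,\nu)\mapsto\mathbf z-\nu\mathbf y$ vanishes at $(\mathbf y,1)$ and has operator norm at most $\sqrt{1+\|\mathbf y\|^2}\le B$. Therefore $\|\mathbf z_n-\nu_n\mathbf y\|\le B\Gamma T\bar P/N$. The last coordinate of $\bar Y^s\mathbf 1$ is $P_s/N$, so $\nu_n\ge(1-\Gamma)T\bar P/N$. Dividing by $\nu_n$ finishes the proof. □

When all iterates converge, the dependence on $\bar P$ improves.

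**Lemma 6.** *Suppose $\|\mathbf w_n-\mathbf w_n^*\|\le\epsilon'\le1$ for all $n\in[N]$. On $\mathcal E$, $\Gamma\le C(1/\bar P+\epsilon')$, where $C$ depends only on $N$, $k$ and the points $\mathbf w_n^*$.*

*Proof.* The constant $C$ may change from line to line. Fix $s<2T$ and let $M=\{n:p_n^{s+1}>0\}$. Put $A_n=\mathbf v_n(\Pi\mathbf e_{c_n^s})^\top$, so that

$$R^{s+1}=\frac1N\sum_{n\in M}p_n^{s+1}A_n .$$

Define $A_n^*$ and $R^*$ by the same formulas, with $\mathbf w_n^*$ in place of $\mathbf w_n$. Then

$$\|R^*-R^{s+1}\|+\big|\langle A_n^*,R^*\rangle-\langle A_n,R^{s+1}\rangle\big|\le C\epsilon'P_{s+1}.$$

The function $X\mapsto\sum_{n\in M}|\langle A_n^*,X\rangle|$ is a norm on $\operatorname{span}\{A_n^*\}_{n\in M}$, and this span contains $R^*$. There are finitely many sets $M$ and channel assignments. So, with one constant for all of them,

$$\|R^*\|\le C\sum_{n\in M}|\langle A_n^*,R^*\rangle| .$$

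For $n\in M$ the update is not truncated, and (7) gives

$$|\langle A_n,R^s\rangle|=|b_n^s-\bar g_n^s|\le3+\|\mathbf v_n\|(\sqrt{q_s}+h_s).$$

Combining these bounds with $\|R^{s+1}-R^s\|\le\sqrt{q_s}$ yields

$$\|R^{s+1}\|\le C\big(1+\sqrt{q_s}+h_s+\epsilon'P_{s+1}\big).$$

By $Q_{2T}\le72NT$, Lemma 1 and Cauchy–Schwarz, both $\sum_s\sqrt{q_s}$ and $\sum_sh_s$ are at most $12\sqrt N\,T$. The sum defining $\Gamma$ is therefore at most $CT(1+\epsilon'\bar P)$. □

*Proof of Theorem 1.* In epoch $i$, apply Lemma 1 and Lemma 4(a) with $\sigma=i^{-2}$. The failure probabilities $8N2^ie^{-\beta\lambda i^2}+6r^Ni^{-2}$ are summable. By Assumption 2, a.s. $B$ stays bounded and $\epsilon=O(T^{-\delta})$. The Borel–Cantelli lemma shows that a.s., in all late epochs, $\mathcal E$ holds and

$$1/\bar P=O\big(i^6T^{-1}+i^4T^{-2\delta}\big).$$

Lemma 5 gives $\Gamma=O(i^3T^{-\min\{\delta,1/2\}})$. Under the additional hypothesis, Lemma 6 gives $\Gamma=O(i^6T^{-1}+T^{-\delta})$.

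Since $S$ is convex, the point $\mathbf y$ of Lemma 5 is within $\epsilon$ of $S$. Let $\mathbf y^t$ be its projection onto $S$. Then $\max_n\|\mathbf x_n^t-\mathbf y^t\|\le2B\Gamma+\epsilon$ while this output is in use, that is, for $4T\le t<8T$. This proves (4) and (5). □

*Proof of Theorem 2.* We adapt the simplex construction of [2], [3]; see also [7, Example 1]. Let $\mathbf a_0=0$ and $\mathbf a_j=\mathbf e_j\in\mathbb R^d$ for $1\le j\le m+1$. Divide the agents into groups $0,\dots,m+1$ of size at most $k$, some possibly empty. Group $j$ starts gradient descent at $\mathbf a_j$.

In instance $i\in\{0,\dots,m+1\}$, the solution set is the $m$-dimensional flat $S^{(i)}=\operatorname{aff}\{\mathbf a_j:j\ne i\}$. Write it as $\{\mathbf w:D\mathbf w=\theta\}$, and let $f(\mathbf w)=\|D\mathbf w-\theta\|^2$. Group $i$ is attacked, and its response vector $\theta$ is replaced by $D\mathbf a_i$. Every agent starts at a minimizer of its own objective and never moves. The tracker's outputs therefore have the same law in all $m+2$ instances.

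Consider the affine functions $\phi_j(\mathbf x)=x_j$ for $1\le j\le m+1$, and $\phi_0=1-\sum_{j=1}^{m+1}\phi_j$. They sum to one, each is $\sqrt{m+1}$-Lipschitz, and $\phi_i$ vanishes on $S^{(i)}$. So every point is at distance at least $(m+2)^{-3/2}$ from some $S^{(i)}$. For at least one $i$, the estimate $\mathbf x_1^t$ is that far from $S^{(i)}$ infinitely often with probability at least $1/(m+2)$. The tracker fails on that instance. □

*Proof of Theorem 3.* With the stated probability, $\mathcal E$ and the bound of Lemma 4(b) both hold. Since $12\cdot246<3000$, the first part of Lemma 5 gives $2\Gamma\le\Lambda\le1$. Its second part gives the required point, which is within $\epsilon$ of $S$ by convexity. □

## V. Examples

Both examples are analytical. First let $f(\mathbf w)=(w_1-w_2)^2$ on $\mathbb R^2$, so that $S$ is the diagonal and $m=1$. Take $N=2j+1\ge5$. Let $j$ unattacked agents converge to $(0,0)$ and the other $j$ to $(1,1)$. The remaining agent is given the objective $(w_1-w_2-1)^2$ and converges to $(1,0)$. The coordinate-wise median of the limits is $(1,0)$, so median tracking takes every agent to the false minimizer, however large $N$ is. By Theorem 1, two channels bring every agent to $S$.

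Next, take $N=15$ and $d=784$, the network size and image dimension in the experiment of [1]. Consider least squares with a design matrix of rank $782$, so that $m=2$. The condition $N>(d+1)k$ permits no attacked agent. Theorem 1 permits three, and Theorem 2 shows that no tracker can guarantee four.

## VI. Conclusion

When unattacked agents may find different minimizers, the resilience of a tracker is set by the dimension of the solution set: $k$ attacked agents can be tolerated exactly when $N>(m+2)k$. A consensus+innovations recursion on $k+1$ channels attains this threshold over random networks, against arbitrary attacked iterates. We have not shown that the exponents in (4), (5) and Theorem 3 are optimal. It also remains open whether a polynomial finite-time bound is possible at this threshold with a state whose size does not grow with $k$.
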